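# Horizon-free Approximation Spaces for Least-squares Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Least-squares temporal difference learning* (LSTD) estimates values in a linear *approximation space*, which must often be chosen before the reward is known. For white noise rewards, *slow feature analysis* (SFA) minimizes a bound on the average error, and singular vectors of the *successor representation* minimize the average projection error. In non-reversible environments, LSTD can lose an additional factor that grows with the horizon. This article determines how many basis functions remove that factor. For every ergodic chain with at least $50p$ states, we construct $3p-2$ functions whose LSTD error is within a universal constant of the best $p$-dimensional projection error. For every $p\ge2$, no such guarantee is possible with $3p-3$ functions. SFA, singular vectors and invariant subspaces can all lose the full horizon factor, even if they omit only one dimension. We also remove the white noise assumption: in large state spaces, on the order of $p\log\frac1{1-\gamma}$ functions suffice for every reward distribution, and this order is necessary.

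**Keywords:** reinforcement learning, basis function construction, least-squares temporal difference learning, slow feature analysis, successor representation

## 1. Introduction

An agent in *reinforcement learning* often faces many tasks in one environment. It is then economical to construct a single set of *basis functions* and to reuse it for every reward. The weights are commonly computed by *least-squares temporal difference learning* (LSTD, Bradtke and Barto, 1996). A basis should therefore be judged by the error of LSTD on the anticipated tasks.

Böhmer et al. (2013) approached this goal through two relaxations. They first bounded the squared LSTD error by $(1-\gamma^2)^{-1}$ times the squared *projection error*, where $\gamma$ is the discount factor (Tsitsiklis and Van Roy, 1997). Their main result, Theorem 13, then states that *slow feature analysis* (SFA, Wiskott and Sejnowski, 2002) minimizes an upper bound on the projection error, averaged over white noise rewards. It does not say how far the resulting error is from the optimum. This article dispenses with both relaxations and compares the LSTD error directly with the best possible projection error.

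### 1.1 Approximation Spaces

The projection error is by now well understood. Its average is minimized by the principal components of the value functions (Bellemare et al., 2019). For white noise these are the leading left singular vectors of the *successor representation* (Dayan, 1993; Le Lan et al., 2023). Giorgi et al. (2026) bound the projection error of Laplacian eigenvectors in non-reversible chains in terms of the spectral gap. Ollivier (2025) finds optimal features for a different criterion, the regularized return obtained with successor features.

Less is known about LSTD. Le Lan et al. (2023) pose the minimization of its average error and solve it for symmetric transition matrices. They observe numerically that neither singular vectors nor invariant subspaces are optimal in general. For a *given* basis, the factor between LSTD and projection error has been studied closely (Yu and Bertsekas, 2010; Scherrer, 2010; Amortila et al., 2023). For a *constructed* basis, the best general guarantee known to us applies the bound of Tsitsiklis and Van Roy to the singular vectors, and so retains the factor $(1-\gamma^2)^{-1}$.

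### 1.2 Stabilized Galerkin Methods

LSTD is a Galerkin method, and we borrow two ideas from numerical analysis. The first is that solutions of the adjoint equation make good *test functions* (Demkowicz and Gopalakrishnan, 2011). Dahmen et al. (2014) obtain optimal rates for reduced bases by enriching a separate test space. LSTD has no separate test space, so every added test function can also corrupt the estimate.

The second idea is that rapidly varying *bubble functions* act like artificial diffusion (Baiocchi et al., 1993). We show that every Markov chain with enough states supplies such functions, and use them to damp the added test functions. The LSTD algorithm itself is unchanged.

### 1.3 Contributions

We obtain three groups of results:

1. For white noise rewards, $3p-2$ basis functions bring the LSTD error within a universal constant of the optimal $p$-dimensional projection error. A larger multiple of $p$ reduces the constant to $1+\varepsilon$ (Section 4.1).
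2. The number $3p-2$ is exact for every $p\ge2$. The established spectral constructions have no such guarantee at any dimension below the number of states (Section 4.2).
3. For arbitrary reward distributions on large state spaces, the required dimension has order $p\log\frac1{1-\gamma}$ (Section 4.3).

Sections 2 and 3 introduce the setting and the construction. Section 5 discusses limitations.

## 2. Reinforcement Learning

### 2.1 Value Functions

We fix a policy that induces an ergodic Markov chain on a finite set $\mathcal X$ of $n$ states, with transition operator $P$ and steady state distribution $\xi$. Inner products, norms and adjoints refer to the real space $L^2(\mathcal X,\xi)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert–Schmidt norm. The orthogonal projection onto a subspace $\mathcal F$ is $\Pi_{\mathcal F}$. For $\gamma\in(0,1)$ let

$$\tau:=\frac1{1-\gamma},\qquad L:=I-\gamma P,\qquad G:=L^{-1}.$$

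We call $\tau$ the *horizon*. The operator $G$ is the successor representation, and $Gr$ is the value function of reward $r$. We have $\|L\|\le2$ and

$$\langle f,Lf\rangle=\tfrac1\tau\|f\|^2+\tfrac\gamma2\,\mathcal S(f),\qquad \mathcal S(f):=\sum_{x,y}\xi(x)P(x,y)\big(f(y)-f(x)\big)^2, \tag{1}$$

where $\mathcal S$ is the *slowness* objective of SFA.

### 2.2 Least-squares Temporal Difference Learning

In the limit of infinite data, LSTD in an approximation space $\mathcal F$ returns the function $f\in\mathcal F$ with

$$\langle g,Lf\rangle=\langle g,r\rangle,\qquad\forall g\in\mathcal F. \tag{2}$$

By (1) this function is unique, and we denote it by $G_{\mathcal F}r$. If $\Phi$ is an injective linear map with range $\mathcal F$, then $G_{\mathcal F}=\Phi(\Phi^*L\Phi)^{-1}\Phi^*$. In particular, $G_{\mathcal F}L$ is the identity on $\mathcal F$.

**Definition 1** *For a random reward $r$ with finite second moment, the LSTD error of $\mathcal F$ and the optimal projection error are*

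$$\mathcal E(\mathcal F):=\mathbb E\|Gr-G_{\mathcal F}r\|^2,\qquad \mathrm{OPT}_p:=\min_{\dim\mathcal F\le p}\mathbb E\|Gr-\Pi_{\mathcal F}Gr\|^2 .$$

*The reward is "white" if $\mathbb E\langle f,r\rangle^2=\|f\|^2$ for all $f$.*

$\mathrm{OPT}_p$ is the optimum of the criterion of Böhmer et al. (2013, Definition 12) for the sampling policy. No estimator with values in a fixed $p$-dimensional space can do better. For white rewards, $\mathcal E(\mathcal F)=\|G-G_{\mathcal F}\|_F^2$.

## 3. Basis Function Construction

### 3.1 Spectral Basis Functions

Together with the constant function, SFA features are the eigenfunctions of $L+L^*$ with the smallest eigenvalues. *Subspace-invariant* features span a space with $P\mathcal F\subset\mathcal F$ (Parr et al., 2008). A third choice comes from the singular value decomposition

$$Gw_i=\sigma_iu_i,\qquad G^*u_i=\sigma_iw_i,\qquad\sigma_1\ge\dots\ge\sigma_n .$$

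Here $\sigma_1=\tau$, and we take $u_1=w_1$ to be the constant function. Let $\mathcal U$ and $\mathcal W$ be the spans of $u_1,\dots,u_p$ and $w_1,\dots,w_p$. For white rewards, the Eckart–Young theorem and the bound of Tsitsiklis and Van Roy give

$$\mathrm{OPT}_p=\sum_{i>p}\sigma_i^2,\qquad\mathcal E(\mathcal U)\le\frac{\mathrm{OPT}_p}{1-\gamma^2}. \tag{3}$$

### 3.2 Padding with Fast Functions

We call a subspace *$\kappa$-fast* if $\|f\|^2\le\kappa\langle f,Lf\rangle$ for all its elements. By (1), for small $\kappa$ these are functions that SFA would discard. The first lemma shows that they are plentiful.

**Lemma 2** *(i) If at least $3m$ states satisfy $1-\gamma P(x,x)\ge\delta_0>0$, there is a $(2/\delta_0)$-fast subspace of dimension $m$. (ii) If $n\ge50p$, there is a $4\sigma_{2p}$-fast subspace of dimension $8p$.*

**Proof** in Appendix A. ■

**Lemma 3** *Let $\mathcal D$ be $\kappa$-fast and let $\mathcal C$ be a subspace with $\dim\mathcal D\ge\dim\mathcal C+2q$. There is a linear map $D_0:\mathbb R^q\to\mathcal D$ with $\operatorname{ran}D_0\perp\mathcal C$, $D_0^*LD_0=I$ and $\|D_0\|^2\le\kappa$.*

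**Proof** in Appendix A. ■

Suppose that $\mathcal C$ contains the ranges of $L\Phi$ and $L^*\Phi$, and let $Z$ be positive semi-definite. Replacing $\Phi$ by $\Phi+D_0Z^{1/2}$ then changes the LSTD matrix $\Phi^*L\Phi$ into $\Phi^*L\Phi+Z$. We call this operation *padding*.

### 3.3 The Padded Singular Basis

For $n\ge50p$ we construct a space $\mathcal F_p$ in three steps.

i. Let $\mathcal V:=\mathcal U+\mathcal W$. Let $J$ be an isometry from $\mathbb R^q$ onto the orthogonal complement of $\mathcal U$ in $\mathcal V$. Since $u_1=w_1$, we have $q\le p-1$.

ii. Compute the time-reversed value functions $Y:=G^*J$, and set
$$\mathcal K:=\mathcal V+\operatorname{ran}Y,\qquad Z:=\tfrac12(Y^*Y)^{1/2}+\sigma_{2p}I .$$

iii. Let $\mathcal C:=\mathcal K+L\mathcal K+L^*\mathcal K$. Since $L\mathcal U=\mathcal W$, $L^*\mathcal W=\mathcal U$ and $L^*Y=J$, we have $\dim\mathcal C\le6p$. Lemmas 2(ii) and 3 thus provide $D_0$ with $\kappa=4\sigma_{2p}$. Set
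$$D:=D_0Z^{1/2},\qquad B:=Y+D,\qquad\mathcal F_p:=\mathcal V+\operatorname{ran}B .$$

The dimension of $\mathcal F_p$ is at most $p+2q\le3p-2$. For a reversible chain, $q=0$ and $\mathcal F_p$ is the SFA space.

## 4. Theoretical Analysis

### 4.1 White Noise Rewards

Our main result removes the horizon from (3). It assumes neither reversibility nor a spectral gap.

**Theorem 4** *Let $n\ge50p$ and $\gamma\in(0,1)$. For white rewards, the space $\mathcal F_p$ of dimension at most $3p-2$ satisfies*

$$\mathcal E(\mathcal F_p)\;\le\;\mathrm{OPT}_p+209\,(\mathrm{OPT}_p-\mathrm{OPT}_{2p})\;\le\;210\,\mathrm{OPT}_p .$$

*Moreover, every individual reward satisfies $\|Gr-G_{\mathcal F_p}r\|\le15\,\sigma_{p+1}\|r\|$.*

**Proof** in Appendix A. ■

The smallest worst-case projection error of a $p$-dimensional space over rewards of unit norm is $\sigma_{p+1}$. The same basis therefore competes with the optimum both on average and in the worst case. The excess over $\mathrm{OPT}_p$ involves only $\sigma_{p+1},\dots,\sigma_{2p}$, which allows us to trade dimension for accuracy.

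**Corollary 5** *For every $\varepsilon>0$ there is a number $K(\varepsilon)$ such that, for white rewards and all chains, $\gamma$ and $p$, some space of dimension at most $K(\varepsilon)p$ satisfies $\mathcal E(\mathcal F)\le(1+\varepsilon)\mathrm{OPT}_p$.*

**Proof** in Appendix A. ■

### 4.2 The Necessary Number of Basis Functions

One might expect that $p$ well chosen functions, or at least $2p$, would also suffice. In fact not a single function can be saved.

**Theorem 6** *For every $p\ge2$ and $C>0$ there are an ergodic chain with $n\ge50p$ and a discount factor such that, for white rewards, every space of dimension at most $3p-3$ satisfies*

$$\mathcal E(\mathcal F)\ge\|G-G_{\mathcal F}\|^2\ge C\cdot\mathrm{OPT}_p\ge C\sigma_{p+1}^2 .$$

**Proof** in Appendix A. ■

Nor can Theorem 4 be obtained by taking more functions from one of the constructions in Section 3.1.

**Theorem 7** *For every $n\ge5$ there are $c>0$ and a family of ergodic chains with $n$ states, one for each $\gamma$ close to $1$, with the following property for white rewards. As $\gamma\to1$, $\mathrm{OPT}_2$ stays bounded, whereas*

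$$\mathcal E(\mathcal F)\ge\frac c{1-\gamma}$$

*for every space of dimension less than $n$ that is (i) spanned by the constant function and the slowest SFA features, (ii) spanned by leading singular vectors $u_1,\dots,u_k$, or (iii) invariant under $P$.*

**Proof** in Appendix A. ■

For $n\ge100$, the four functions of Theorem 4 thus have bounded error on chains where $n-1$ slow features or singular vectors have an error proportional to the horizon.

### 4.3 Arbitrary Reward Distributions

Padding also applies when rewards are not white. We split the principal components of the value functions according to time scale, add test functions at neighboring scales, and pad the added functions. This requires more fast functions than before.

**Theorem 8** *There is a universal constant $C_0$ with the following property. Suppose that at least $C_0p\tau$ states satisfy $P(x,x)\le\frac12$. Then for every reward distribution with finite second moment there is a space $\mathcal F$ with*

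$$\dim\mathcal F\le C_0\,p\log(2\tau),\qquad\mathcal E(\mathcal F)\le C_0\,\mathrm{OPT}_p .$$

**Proof** in Appendix A. ■

The logarithm is unavoidable, even in reversible environments.

**Theorem 9** *Let $p\ge1$, $C\ge1$ and $\tau\ge16C+2$. There are a reversible ergodic chain that satisfies the assumption of Theorem 8 and a Gaussian reward distribution such that*

$$\mathcal E(\mathcal F)\le C\cdot\mathrm{OPT}_p\quad\Longrightarrow\quad\dim\mathcal F>\frac p2\left\lfloor\frac{\log\tau}{\log(16C+2)}\right\rfloor .$$

**Proof** in Appendix A. ■

## 5. Discussion

Like Theorem 13 of Böhmer et al. (2013), our results concern the sampling policy and the limit of an infinite training sequence. In a finite state space one such sequence determines $P$, and hence suffices to construct $\mathcal F_p$. We give no finite-sample guarantee and report no experiments. Finiteness is natural for white noise: since $\|L\|\le2$, the criterion is infinite for every finite basis when $L^2(\mathcal X,\xi)$ has infinite dimension.

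The dimensions in Theorems 4 and 8 are sharp, exactly and in order respectively, but the constants are not optimized. The factor 210 is smaller than the factor in (3) only for horizons above roughly 420. We also leave open whether the assumptions on the number of states can be removed from these two theorems.

## 6. Summary

Minimizing slowness or projection error does not prevent LSTD from losing a factor proportional to the horizon. This loss can be removed by the choice of basis alone. For white rewards, matching the best $p$-dimensional projection up to a universal constant takes $3p-2$ basis functions in the worst case. For arbitrary reward distributions on large state spaces, it takes on the order of $p\log\tau$.

## Appendix A. Proofs of Sections 3 and 4

*Lemma 2 (fast subspaces exist).*

**Proof** Let $\delta(x):=1-\gamma P(x,x)$ and $\|f\|_\delta^2:=\sum_x\xi(x)\delta(x)f(x)^2$. We have

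$$\langle f,Lg\rangle=\sum_x\xi(x)\delta(x)f(x)g(x)-\sum_{x\ne y}\gamma\,\xi(x)P(x,y)f(x)g(y).$$

By stationarity, the weights in the second sum have row and column sums $\gamma\xi(x)(1-P(x,x))\le\xi(x)\delta(x)$. The Cauchy–Schwarz inequality gives

$$|\langle f,Lg\rangle|\le2\|f\|_\delta\|g\|_\delta . \tag{4}$$

(i) Consider the functions supported on $3m$ of the given states. In the $\|\cdot\|_\delta$-orthonormal basis of scaled indicators, the quadratic form $\langle f,Lf\rangle$ has a symmetric matrix with unit diagonal. Its eigenvalues are at most 2 by (4). If $k$ of them are at least $\frac12$, the trace yields $3m\le2k+\frac12(3m-k)$, that is, $k\ge m$. On the span of the corresponding eigenvectors, $\langle f,Lf\rangle\ge\frac12\|f\|_\delta^2\ge\frac{\delta_0}2\|f\|^2$.

(ii) Select the $24p$ states with the largest $\delta(x)$, and let $\delta_0$ be the smallest selected value. The functions $f$ for which both $f$ and $Lf$ vanish on the selected states form a space of dimension at least $n-48p\ge2p$. On this space, (4) gives

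$$\|Lf\|^2=\langle Lf,Lf\rangle\le2\delta_0\|Lf\|\|f\|.$$

So $L$ has $2p$ singular values of at most $2\delta_0$, which means $2/\delta_0\le4\sigma_{2p}$. Now apply (i) with $m=8p$. ■

*Lemma 3 (padding functions exist).*

**Proof** Choose $d_1,\dots,d_q\in\mathcal D\setminus\{0\}$ successively, with $d_j$ orthogonal to $\mathcal C$ and to $Ld_i$ and $L^*d_i$ for all $i<j$. There are fewer than $\dim\mathcal D$ constraints at each step. Scale $d_j$ so that $\langle d_j,Ld_j\rangle=1$, and let $D_0$ have columns $d_j$. Then $D_0^*LD_0=I$ and $\|D_0c\|^2\le\kappa\langle D_0c,LD_0c\rangle=\kappa\|c\|^2$. ■

*Theorem 4 ($3p-2$ functions suffice).*

**Proof** If $r\in\mathcal W$, then $Gr\in\mathcal U\subset\mathcal F_p$ and LSTD is exact. It remains to bound $G_\perp-T$, where $G_\perp$ and $T$ are the restrictions of $G$ and $G_{\mathcal F_p}$ to $\mathcal W^\perp$. The singular values of $G_\perp$ are $\sigma_{p+1},\dots,\sigma_n$.

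*Size of the added functions.* Let $\omega^2:=\sum_{p<i\le2p}\sigma_i^2=\mathrm{OPT}_p-\mathrm{OPT}_{2p}$. Since $\operatorname{ran}J\perp\mathcal U$, the $j$th singular value of $Y$ is at most $\sigma_{p+j}$. Together with $q\sigma_{2p}^2\le\omega^2$, this gives

$$\|Z\|\le\tfrac32\sigma_{p+1},\qquad\|Z\|_F\le\tfrac32\omega . \tag{5}$$

The ranges of $Y$ and $D$ are orthogonal, so

$$B^*B\preceq Y^*Y+4\sigma_{2p}Z\preceq2(Y^*Y)^{1/2}Z+4\sigma_{2p}Z=4Z^2 .$$

Hence $B=RZ$ with $\|R\|\le2$. The map $H:=(I-\Pi_{\mathcal V})R-J$ has $\|H\|^2\le5$, because its two terms have orthogonal ranges.

*The LSTD equations.* Let $r\perp\mathcal W$ and $f:=Tr$. Write $f=f_0+Bc$ with $f_0\in\mathcal V$. Equivalently, $f=k+Dc$ with $k\in\mathcal K$. As $D$ is injective with range orthogonal to $\mathcal K$, the coefficient $c=:\Gamma r$ is unique and linear in $r$. We use (2) with three kinds of test function.

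Testing with $w_i$ for $i\le p$ gives $\langle u_i,f\rangle=\sigma_i\langle w_i,r\rangle=0$. Thus $f\perp\mathcal U$ and $\Pi_{\mathcal V}f=JJ^*f$.

Testing with the columns of $B$, and using $L^*Y=J$ and $\operatorname{ran}D\perp L\mathcal K$, gives $J^*f+Zc=B^*r$. Consequently,

$$f=JJ^*f+(I-\Pi_{\mathcal V})Bc=JZR^*r+HZc . \tag{6}$$

Testing with $f$, and using $\operatorname{ran}D\perp L\mathcal K+L^*\mathcal K$, gives

$$\langle f,r\rangle=\langle k,Lk\rangle+c^\top Zc\ge c^\top Zc.$$

Inserting (6), we obtain

$$c^\top Zc\le\langle r,JZR^*r\rangle+(H^*r)^\top Zc\le\langle r,JZR^*r\rangle+\tfrac12\langle r,HZH^*r\rangle+\tfrac12c^\top Zc .$$

As quadratic forms on $\mathcal W^\perp$, therefore,

$$0\preceq\Gamma^*Z\Gamma\preceq HZH^*+JZR^*+RZJ^* . \tag{7}$$

*Norm estimates.* Let $\|\cdot\|_\bullet$ be either the operator or the Hilbert–Schmidt norm. Both are monotone on positive semi-definite operators, so (7) yields $\|\Gamma^*Z\Gamma\|_\bullet\le9\|Z\|_\bullet$. Both also satisfy

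$$\|Z\Gamma\|_\bullet^2\le\|Z\|_\bullet\|\Gamma^*Z\Gamma\|_\bullet.$$

For the operator norm this is submultiplicativity. For the Hilbert–Schmidt norm it is Cauchy–Schwarz applied to $\operatorname{tr}(Z\cdot Z^{1/2}\Gamma\Gamma^*Z^{1/2})$. Hence $\|Z\Gamma\|_\bullet\le3\|Z\|_\bullet$, and (6) gives $\|T\|_\bullet\le(2+3\sqrt5)\|Z\|_\bullet$. By (5),

$$\|T\|\le13.1\,\sigma_{p+1},\qquad\|T\|_F\le13.1\,\omega .$$

The first bound gives $\|G_\perp-T\|\le15\sigma_{p+1}$. The range of $T$ lies in $\mathcal F_p\cap\mathcal U^\perp$, so its rank is at most $2p$. Therefore

$$|\operatorname{tr}(G_\perp^*T)|\le\Big(\sum_{p<i\le3p}\sigma_i^2\Big)^{1/2}\|T\|_F\le\sqrt2\,\omega\|T\|_F .$$

We conclude that

$$\|G_\perp-T\|_F^2\le\mathrm{OPT}_p+\big(2\sqrt2\cdot13.1+13.1^2\big)\omega^2\le\mathrm{OPT}_p+209\,\omega^2.\qquad■$$

*Corollary 5 (factor $1+\varepsilon$).*

**Proof** Let $m:=\lceil209/\varepsilon\rceil$ and $K:=50\cdot2^m$. If $n\le Kp$, take the space of all functions. Otherwise consider $k=2^jp$ for $0\le j<m$. The differences $\mathrm{OPT}_k-\mathrm{OPT}_{2k}$ sum to at most $\mathrm{OPT}_p$, so one of them is at most $\mathrm{OPT}_p/m$. Apply Theorem 4 with this $k$ in place of $p$. ■

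*A family of chains for Theorems 6 and 7.*

Fix $p\ge2$, $m\ge3$ and $\eta\in(0,1)$. Let $N$ be the $m\times m$ matrix with ones on the first superdiagonal and zeros elsewhere, and let

$$\Lambda_0:=\tfrac12\big((1+\eta)I-N\big).$$

Its row and column sums are positive, and every column except the first has sum $\eta/2$. Let $Q_0$ be the $m\times p$ matrix with all entries $1/p$. Let $S$ be an $m\times p$ matrix with

$$S\mathbf 1=0,\qquad\mathbf 1^\top\Lambda_0S=0, \tag{8}$$

scaled down so that $\Lambda_0Q$ is entrywise positive for $Q:=Q_0+S$. With $\theta:=\mathbf 1^\top\Lambda_0\mathbf 1/p$, define

$$\Lambda:=\begin{pmatrix}\theta I_p&-Q_0^\top\Lambda_0\\-\Lambda_0Q&\Lambda_0\end{pmatrix},\qquad\Xi:=\begin{pmatrix}\tau I_p&0\\0&I_m\end{pmatrix},\qquad P:=I-\Xi^{-1}\Lambda .$$

The row and column sums of $\Lambda$ vanish. Its off-diagonal entries are non-positive, and its off-diagonal blocks are entrywise negative. For $\tau>\max(\theta,1)$, the matrix $P$ is thus stochastic and irreducible with positive diagonal, and $\xi$ is proportional to the diagonal of $\Xi$. Take $\gamma=1-1/\tau$. In orthonormal coordinates of $L^2(\mathcal X,\xi)$,

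$$L=\frac1\tau I+\gamma\begin{pmatrix}\tau^{-1}\theta I_p&-\tau^{-1/2}Q_0^\top\Lambda_0\\-\tau^{-1/2}\Lambda_0Q&\Lambda_0\end{pmatrix}.$$

Now let $\tau\to\infty$ with everything else fixed. Then $L\to L_\infty:=0\oplus\Lambda_0$. Since $\mathcal U$ belongs to the $p$ smallest eigenvalues of $L^*L$, the projection $\Pi_{\mathcal U}$ converges to the projection onto $\mathbb R^p\oplus0$. The entries of $\Lambda_0^{-1}$ lie in $[0,2]$, so

$$\lim\sigma_{p+1}^2\le\lim\mathrm{OPT}_p=\|\Lambda_0^{-1}\|_F^2\le4m^2 . \tag{9}$$

For fixed $z\in\mathbb R^p$, let $a:=(z,\tau^{-1/2}Qz)$ and $b:=(z,\tau^{-1/2}Q_0z)$. The terms of order $\tau^{-1/2}$ cancel in $La$ and in $L^*b$, so both vectors have norm $O(1/\tau)$.

Let $\mathcal F$ be any space and $\Delta:=\|G-G_{\mathcal F}\|$. Both $G_{\mathcal F}$ and $G_{\mathcal F}^*$ have range $\mathcal F$. Hence $a=G(La)$ and $b=G^*(L^*b)$ lie within $O(\Delta/\tau)$ of $\mathcal F$. As $a-b=\tau^{-1/2}(0,Sz)$, we obtain, uniformly in $\mathcal F$,

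$$\operatorname{dist}\big((z,0),\mathcal F\big)=O\big(\Delta\tau^{-1}+\tau^{-1/2}\big),\qquad\operatorname{dist}\big((0,Sz),\mathcal F\big)=O\big(\Delta\tau^{-1/2}\big). \tag{10}$$

*Theorem 6 ($3p-3$ functions do not suffice).*

**Proof** Only the middle inequality needs proof. Take $\ell\ge3$, $m=(p-1)\ell$ and $\eta=\ell^{-2}$. Split the $m$ coordinates into $p-1$ consecutive blocks of length $\ell$. Let $s_j$ have entries $\sin(2\pi i/\ell)$, $i=0,\dots,\ell-1$, on block $j$ and vanish elsewhere. Each $s_j$ has sum zero and first coordinate zero. So (8) holds if $S$ is a small positive multiple of $(s_1,\dots,s_{p-1},-\sum_js_j)$.

Since each block starts with a zero, $s_i^\top Ns_j=0$ for $i\ne j$, and $s_j^\top Ns_j=\cos(2\pi/\ell)\|s_j\|^2$. The compression of $\Lambda_0$ to $\operatorname{ran}S$ is therefore $\alpha I$, with

$$\alpha=\tfrac12\big(\eta+1-\cos(2\pi/\ell)\big)\le11/\ell^2 .$$

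Let $\Delta_\infty$ be the lower limit, as $\tau\to\infty$, of the smallest $\Delta$ among spaces of dimension at most $3p-3$. We claim that $\Delta_\infty\ge\ell^2/11-2m$, and may assume that it is finite. Choose a sequence of horizons and spaces along which $\Delta\to\Delta_\infty$ and $\Pi_{\mathcal F}\to\Pi_{\mathcal F_\infty}$.

By (10), $\mathcal F_\infty$ contains $\mathbb R^p\oplus\operatorname{ran}S$, which has dimension $2p-1$. The orthogonal complement $\mathcal R$ of this subspace in $\mathcal F_\infty$ has dimension at most $p-2$. Since $\operatorname{ran}S$ has dimension $p-1$, there is a unit vector $g\in0\oplus\operatorname{ran}S$ with $L_\infty g\perp\mathcal R$. It satisfies $\Pi_{\mathcal F_\infty}L_\infty g=\alpha g$.

Every $f\in\mathcal F$ equals $G_{\mathcal F}\Pi_{\mathcal F}Lf$, and $\|(I-\Pi_{\mathcal U})G\|=\sigma_{p+1}$. Hence

$$\|(I-\Pi_{\mathcal U})f\|\le(\sigma_{p+1}+\Delta)\,\|\Pi_{\mathcal F}Lf\| .$$

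Taking $f=\Pi_{\mathcal F}g$ and passing to the limit gives $1\le(2m+\Delta_\infty)\alpha$, which proves the claim. It follows that

$$\frac{\Delta_\infty}{2m}\ge\frac{\ell}{22(p-1)}-1 .$$

By (9), the theorem follows by choosing first $\ell$ and then $\tau$ large enough. ■

*Theorem 7 (spectral bases lose the horizon factor).*

**Proof** Take $p=2$, $m=n-2$ and $\eta=\frac12$. Let $s:=e_{m-1}-e_m$, where $e_i$ are the coordinate vectors, and let $S$ be a small positive multiple of $(s,-s)$. Then (8) holds, and $\mathrm{OPT}_2$ is bounded by (9).

If the lower bound fails, there is a sequence $\tau\to\infty$ with spaces of one fixed type and $\Delta=o(\sqrt\tau)$. Each space is orthogonal to a unit vector $\psi$ that is, respectively,

- (i) an eigenvector of $L+L^*$ for its largest eigenvalue,
- (ii) an eigenvector of $L^*L$ for its largest eigenvalue, or
- (iii) a possibly complex eigenvector of $L^*$.

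Along a subsequence, $\psi$ converges to a unit vector of the same kind for $L_\infty$. By (10), the limit has the form $(0,\psi_0)$ with $s^\top\psi_0=0$.

The matrices $\Lambda_0+\Lambda_0^\top$ and $\Lambda_0^\top\Lambda_0$ are tridiagonal, with positive diagonal and negative entries next to it. After conjugation with $\operatorname{diag}((-1)^i)$, the Perron–Frobenius theorem shows that $\psi_0$ strictly alternates in sign in cases (i) and (ii). In case (iii), $\psi_0$ is an eigenvector of $N^\top$ and hence a nonzero multiple of $e_m$. In each case $s^\top\psi_0\ne0$, a contradiction. ■

*Theorem 8 (arbitrary rewards).*

**Proof** All implied constants are universal. Let $\mathcal V_0$ attain $\mathrm{OPT}_p$, and let $t:=(I-\Pi_{\mathcal V_0})Gr$, so that $\mathbb E\|t\|^2=\mathrm{OPT}_p$.

*Time scales.* Let $L^*=WM$ be the polar decomposition. The spectrum of $M$ lies in $[1/\tau,2]$. Put $\epsilon:=1/20$ and $\mu_j:=(1+\epsilon)^j/\tau$ for $j\ge0$. Let $E_j$ be the spectral projection of $M$ for $[\mu_j,\mu_{j+1})$. Only $O(\log2\tau)$ of these projections are nonzero, and $\bar M:=\sum_j\mu_jE_j$ satisfies $\|M\bar M^{-1}-I\|\le\epsilon$.

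By Lemma 10 below,

$$\Big\|\sum_jE_{j+d}WE_j\Big\|=\max_j\|E_{j+d}WE_j\|\le3(1+\epsilon)^{-(|d|-1)/3}.$$

There is thus a universal integer $\beta$ such that $W_\beta:=\sum_{|i-j|\le\beta}E_iWE_j$ satisfies $\|W-W_\beta\|\le\epsilon$. For this proof, define

$$\mathcal V:=\sum_jE_j\mathcal V_0,\qquad\mathcal K:=\mathcal V+\sum_{|i-j|\le\beta}E_iWE_j\mathcal V_0 .$$

Both spaces are invariant under every $E_j$. Moreover, $\mathcal V_0\subset\mathcal V$, $W_\beta\mathcal V\subset\mathcal K$ and $\dim E_j\mathcal K\le(2\beta+2)p$. Hence $q:=\dim\mathcal K=O(p\log2\tau)$. On $\mathcal K$, define the operators

$$Z:=\bar M(I-\Pi_{\mathcal V})\succeq0,\qquad\Theta:=\Pi_{\mathcal K}L+Z.$$

*Stability.* We claim that $\|\bar M\phi\|\le20\|\Theta^*\phi\|$ for all $\phi\in\mathcal K$. Otherwise there is a unit vector $g=\bar M\phi$ with $\|\Theta^*\phi\|<1/20$. Write $g=g_1+g_2$ with $g_1\in\mathcal V$ and $g_2\perp\mathcal V$. Since $\Theta^*\phi=\Pi_{\mathcal K}WM\bar M^{-1}g+g_2$, we get

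$$\|\Pi_{\mathcal K}Wg+g_2\|\le\tfrac1{10}.$$

Take the inner product with $g$. As $\langle g,Wg\rangle\ge0$ by Lemma 10, this gives $\|g_2\|^2\le1/10$. From $W_\beta g_1\in\mathcal K$ we also obtain

$$(1-\epsilon)\|g_1\|\le\|\Pi_{\mathcal K}Wg_1\|\le\tfrac1{10}+2\|g_2\|.$$

So $\|g_1\|\le0.8$, which contradicts $\|g\|=1$. The claim shows that $\Theta$ is invertible and $\|\Theta^{-1}\bar M\|\le20$ on $\mathcal K$.

*Padding.* Let $\mathcal T$ be spanned by the $k:=\lceil p\tau\rceil$ leading eigenvectors of the second moment operator of $t$. That operator has trace $\mathrm{OPT}_p$, so

$$\mathbb E\langle h,t\rangle^2\le\|h\|^2\,\mathrm{OPT}_p/k,\qquad\forall h\perp\mathcal T. \tag{11}$$

For $C_0$ large enough, Lemma 2(i) provides a 4-fast subspace of dimension $4q+k=O(p\tau)$. Identify $\mathcal K$ isometrically with $\mathbb R^q$ and apply Lemma 3 with $\mathcal C:=L\mathcal K+L^*\mathcal K+L\mathcal T$. Define

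$$\Phi\phi:=\phi+D_0Z^{1/2}\phi\quad(\phi\in\mathcal K),\qquad\mathcal F:=\operatorname{ran}\Phi.$$

Then $\Phi^*L\Phi=\Theta$ and $\|\Phi\|\le1+2\sqrt2\le4$. Since $Z$ vanishes on $\mathcal V$, the space $\mathcal F$ contains $\mathcal V_0$. The LSTD error is therefore $t-G_{\mathcal F}Lt$, where

$$G_{\mathcal F}Lt=\Phi\,(\Theta^{-1}\bar M)\,\big(\bar M^{-1}\Pi_{\mathcal K}Lt+\bar M^{-1}Z^{1/2}D_0^*Lt\big).$$

The first term in the last bracket equals $\Pi_{\mathcal K}\bar M^{-1}MW^*t$ and has norm at most $2\|t\|$. For the second term, take an orthonormal basis $\phi_i$ of $\mathcal K$ that diagonalizes both $\bar M$ and $Z$. The eigenvalue of $\bar M^{-2}Z$ at $\phi_i\in E_j\mathcal K$ is at most $1/\mu_j$. Each $L^*D_0\phi_i$ is orthogonal to $\mathcal T$ and has norm at most 4. By (11) and $\sum_j1/\mu_j\le21\tau$,

$$\mathbb E\|\bar M^{-1}Z^{1/2}D_0^*Lt\|^2\le(2\beta+2)p\cdot21\tau\cdot\frac{16\,\mathrm{OPT}_p}k=O(\mathrm{OPT}_p).$$

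Together these bounds give $\mathcal E(\mathcal F)=O(\mathrm{OPT}_p)$. ■

*Theorem 9 (the logarithm is necessary).*

**Proof** Let $\rho:=\sqrt{16C+2}$ and $m:=\lfloor\log\tau/\log\rho^2\rfloor$. For $0\le j<m$, define $a_j\in(0,1]$ by $1-\gamma+\gamma a_j=\rho^{-2j}$. Take $m$ groups of $p+1$ states, with $a(x)=a_j$ in group $j$. Add as many states with $a(x)=1$ as the assumption of Theorem 8 requires. From $x$, the chain jumps to a uniformly drawn state with probability $a(x)$ and otherwise stays. It is ergodic and reversible, with $\xi(x)\propto1/a(x)$.

The functions supported on group $j$ with sum zero are eigenfunctions of $L$ with eigenvalue $\rho^{-2j}$. Let $e_{1j},\dots,e_{pj}$ be an orthonormal basis of them, and put $h_k:=\sum_j\rho^je_{kj}$. With independent standard Gaussians $g_k,g_{kj}$ and a parameter $\nu>0$, let

$$r:=L\Big(\nu\sum_kg_kh_k+\sum_{k,j}g_{kj}e_{kj}\Big).$$

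Projection onto the span of the $h_k$ shows that $\mathrm{OPT}_p\le pm$. With $A:=I-G_{\mathcal F}L$, we have

$$\mathcal E(\mathcal F)=\nu^2\sum_k\|Ah_k\|^2+\sum_{k,j}\|Ae_{kj}\|^2.$$

Suppose that the theorem fails for every $\nu$. The spaces of a given dimension form a compact set on which $G_{\mathcal F}$ is continuous. Letting $\nu\to\infty$, we obtain a space with

$$\dim\mathcal F\le pm/2,\qquad Ah_k=0\ \ \forall k,\qquad\sum_{k,j}\|Ae_{kj}\|^2\le Cpm .$$

Write $A^k_{ij}:=\langle e_{ki},Ae_{kj}\rangle$. The operator $LG_{\mathcal F}L$ is self-adjoint and positive semi-definite. In an orthonormal eigenbasis of $L$, the projection $G_{\mathcal F}L$ therefore has non-negative diagonal entries, and these sum to $\dim\mathcal F$. It follows that $\sum_{k,i}A^k_{ii}\ge pm/2$.

Self-adjointness of $LA$ gives $\rho^{-2i}A^k_{ij}=\rho^{-2j}A^k_{ji}$. Hence $Ah_k=0$ implies

$$0=\sum_{i,j}\rho^{j-i}A^k_{ij}=\sum_iA^k_{ii}+2\sum_{j<i}\rho^{j-i}A^k_{ij}.$$

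Summing over $k$ and applying Cauchy–Schwarz yields

$$\frac{pm}2\le2\Big(\frac{pm}{\rho^2-1}\Big)^{1/2}(Cpm)^{1/2}.$$

This means $\rho^2\le16C+1$, a contradiction. ■

The last lemma is related to the comparison of fractional powers of an accretive operator and its adjoint by Kato (1961). We give a direct proof.

**Lemma 10** *Let $A$ be an operator on a finite-dimensional real Hilbert space with $\langle f,Af\rangle>0$ for all $f\ne0$, and let $A=WM$ be its polar decomposition. Then $\langle f,Wf\rangle\ge0$ for all $f$. If $E$ and $E'$ are spectral projections of $M$ for subsets of $(0,a]$ and $[b,\infty)$, where $a,b>0$, then $\|E'WE\|$ and $\|EWE'\|$ are at most $3(a/b)^{1/3}$.*

**Proof** If $z$ is a complex eigenvector of the orthogonal operator $W$ with eigenvalue $\zeta$, then $z^*Az=\zeta\,z^*Mz$. Hence $\operatorname{Re}\zeta>0$, and the first claim follows because $W$ is normal.

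Let $f\in\operatorname{ran}E$ be a unit vector and $g:=Wf$, so that $\|A^*g\|=\|Mf\|\le a$. For $s>0$ let $h:=s(sI+A)^{-1}g$. Then

$$s^2=\|(sI+A)h\|^2\ge s^2\|h\|^2+\|Ah\|^2,$$

which gives $\|h\|\le1$ and $\|Mh\|=\|Ah\|\le s$. As $g-h=Ah/s$,

$$\|g-h\|^2\le2\langle g,g-h\rangle=\tfrac2s\langle A^*g,h\rangle\le\tfrac{2a}s .$$

Thus $\|E'g\|\le\sqrt{2a/s}+s/b$, and $s=a^{1/3}b^{2/3}$ gives the bound on $\|E'WE\|$. Finally, $A^*=W^*(WMW^*)$ is the polar decomposition of $A^*$. Applying the bound to it, with the projections $WEW^*$ and $WE'W^*$, bounds $\|E'W^*E\|=\|EWE'\|$. ■
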